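# On the weight of shallow maxout networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the weights of a shallow network of unlimited width must be in order to approximate a continuous piecewise linear function. Suppose the target is a linear combination of maxima of $k$ affine functions, with $k$ minimal, and the network has maxout units with $2\le r<k$ arguments. The case $r=2$ is that of ReLU networks. We prove that the least total weight achieving accuracy $\varepsilon$ is of order exactly $\log^{2\lceil (k-r)/2\rceil}(1/\varepsilon)$. For ReLU networks, the weight was known to diverge, but its rate was open. Both bounds come from writing gradients as polynomials in signs of affine functions and studying these signs on a logarithmic scale. As consequences, infinite width adds no piecewise linear functions at any rank, and ReLU networks simulate maxout networks of fixed rank with a polylogarithmic overhead in weight that is independent of the input dimension.

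## 1 Introduction

Neural networks are often much wider than their training data requires. In this regime, generalization guarantees depend on the size of the weights and not on the number of neurons (Bartlett, 1998; Neyshabur et al., 2015; Bach, 2017). This changes the basic question of expressivity. One hidden layer approximates every continuous function on a compact set, so what has to be understood is how much weight a given accuracy costs.

This article answers that question for continuous piecewise linear (CPWL) targets, which are exactly the functions computed by finite ReLU networks of any depth. The approximating networks have one hidden layer of maxout units (Goodfellow et al., 2013), with ReLU units as a special case. There are two reasons to study this setting.

First, it contains the original depth separation for networks of infinite width. Ongie et al. (2020) showed that shallow ReLU networks need infinite weight for functions as simple as the pyramid $\max\{0,1-\|x\|_1\}$, which two hidden layers compute directly. McCarty (2023) proved their conjecture that this happens for every CPWL function that is not a finite shallow network. As Parkinson et al. (2024) point out, such results leave open the cost of *approximating* the target on a bounded domain. They prove a separation that is exponential in the dimension, for a different family of targets. For a fixed CPWL target on $\mathbb R^n$, general results on Lipschitz functions give weight $O(\varepsilon^{-(n+1)/2})$ (Bach, 2017; Yang and Zhou, 2024). To our knowledge, the true rate was unknown even for the maximum of three numbers.

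Second, maxout units and max pooling compare more than two numbers at once. For exact representation, each additional argument enlarges the class of shallow networks until $n+1$ arguments are reached (Hertrich et al., 2021; Koutschan et al., 2023). The weight needed to make up for missing arguments tells us whether this hierarchy matters for learning.

**Our Contributions.** In Section 3, we relate the number of arguments that a function requires to iterated jumps of its gradient (Theorem 7). Section 4 bounds the volume of scales at which a unit with too few arguments can imitate such a jump (Theorem 9), and gives an identity by which it can do so (Lemma 10). Section 5 turns these facts into matching bounds on the weight.

Call the least $k$ for which $f$ is a linear combination of maxima of $k$ affine functions the *arity* of $f$, and call the number of arguments of a maxout unit its *rank*. We obtain the following results.

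- For every CPWL function of arity $k$ and every $2\le r<k$, the least weight of a rank-$r$ network with error $\varepsilon$ is
$$\Theta\big(\log^{2\lceil (k-r)/2\rceil}(1/\varepsilon)\big).$$
This holds in every $L^p$ norm, on every sufficiently large ball (Theorem 14). For ReLU networks and the pyramid in dimension $n\ge2$, the exponent is $2\lfloor n/2\rfloor$.
- The upper bound is uniform over all rank-$k$ networks of a given weight, with no dependence on the input dimension (Theorem 13). Hence ReLU networks learn them at the usual rate, up to logarithms (Corollary 17).
- A CPWL function is a limit of rank-$r$ networks of bounded weight only if it is a finite rank-$r$ network (Corollary 15).
- For networks with $D$ hidden layers whose rank and indegree are $r$, the same rate holds with $r^D$ in place of $r$ (Corollary 16).

Thus the gap between finite and infinite weight is only polylogarithmic once an error is allowed. The exponent grows in steps of two: one missing argument costs the same order of weight as two.

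**Further Related Work.** E and Wojtowytsch (2022) describe the singular sets of shallow ReLU networks of finite weight, and Nakhleh and Nowak (2026) study deep versions of these function spaces. The maximum function has been examined with respect to width, both approximately (Matoba et al., 2023; Safran et al., 2024) and exactly (Safran, 2026). Brunck et al. (2026) show that two fully connected hidden ReLU layers represent every CPWL function. For such networks, the weight therefore stays bounded as $\varepsilon\to0$.

Section 3 follows known ideas. The filtration of step functions by degree is due to Varchenko and Gelfand (1987), and Koutschan et al. (2024) characterize arity through flags. We include the short proofs that we need. The planar region in Lemma 10 is the amoeba of a line, whose area is computed by Passare (2008). Powers of logarithms also occur in the Fourier analysis of polytopes (Brandolini et al., 1997). Corollary 16 uses the dimension bound of Grillo and Hofmann (2025).

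## 2 Shallow networks and continuous piecewise linear functions

We write $[n]=\{1,\dots,n\}$ and $\sigma(t)=\max\{0,t\}$, and we set $\operatorname{sign}(0)=0$. The norm $\|\cdot\|$ is Euclidean, and $B_R$ is the closed ball of radius $R$ around the origin. A continuous function on $\mathbb R^n$ is *CPWL* if finitely many full-dimensional polyhedra cover $\mathbb R^n$ and the function is affine on each. These affine functions are its *pieces*. The letters $c$ and $C$ denote positive constants that may change from line to line.

A *rank-$r$ network* and its *weight* are
$$g(x)=\sum_{i=1}^N\beta_i\max_{j\in[r]}\{a_{ij}^\top x+b_{ij}\},\qquad w(g)=\sum_{i=1}^N|\beta_i|\max_{j\in[r]}\|a_{ij}\|.$$
The width $N$ and the biases $b_{ij}$ are unrestricted. Arguments may be repeated, so every network of smaller rank is a rank-$r$ network of the same weight.

Other common measures agree with $w$ up to constants. Minimizing the weight decay penalty $\frac12\sum_i(\beta_i^2+\sum_j\|a_{ij}\|^2)$ over rescalings of the units gives a value between $w(g)$ and $\sqrt r\,w(g)$. For $r=2$, the identities $\max\{s,t\}=t+\sigma(s-t)$ and $t=\sigma(t)-\sigma(-t)$ show that $w$ is equivalent to the path norm of ReLU networks.

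For a fixed radius $R$ and $1\le p\le\infty$, we are interested in
$$W_r(f,\varepsilon)=\inf\{w(g): g\text{ is a rank-}r\text{ network},\ \|f-g\|_{L^p(B_R)}\le\varepsilon\}.$$
The *arity* of $f$ is the least $k$ such that $f$ equals a rank-$k$ network on all of $\mathbb R^n$. It is finite by the following result.

**Theorem 1** (Wang and Sun, 2005). Every CPWL function on $\mathbb R^n$ has arity at most $n+1$.

This bound is known to be attained (Hertrich et al., 2021; Koutschan et al., 2023). We record our two main examples.

**Lemma 2.** Every nonzero CPWL function on $\mathbb R^n$ with compact support has arity $n+1$. For $k\ge2$, the function $\max\{x_1,\dots,x_k\}$ has arity $k$.

*Proof.* Let $\Delta_vf(x)=f(x+v)-f(x)$. For any $n$ affine functions on $\mathbb R^n$, there is a direction $v\ne0$ in which all have the same slope. Then $\Delta_v^2$ annihilates their maximum. Difference operators commute, so a product of such operators annihilates any given rank-$n$ network. But each $\Delta_v$ with $v\neq0$ is injective on compactly supported functions. This proves the first claim.

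If the maximum of $k$ numbers had arity less than $k$, then by Theorem 1 so would every CPWL function on $\mathbb R^{k-1}$. This contradicts the first claim. ∎

Our goal is to show that $W_r(f,\varepsilon)$ has order $\log^{e(k,r)}(1/\varepsilon)$ whenever $f$ has arity $k>r$, where
$$e(k,r)=\begin{cases}2\lceil (k-r)/2\rceil&\text{if }k>r,\\0&\text{if }k\le r.\end{cases}$$
The argument works with gradients.

## 3 Sign polynomials and gradients

This section shows that rank limits the degree of the gradient as a polynomial in signs, while arity forces the gradient to have jumps of high order.

**Definition 3.** A *sign polynomial* is a finite sum $\sum_S c_S\prod_{\ell\in S}\operatorname{sign}\ell$, where each $S$ is a finite list of affine functions. Its *degree* is $\max_S|S|$ and its *mass* is $\sum_S|c_S|$.

**Lemma 4.** Let $g$ be a rank-$r$ network and $\xi$ a unit vector. Almost everywhere, $\partial_\xi g$ equals a sign polynomial of degree at most $r-1$ and mass at most $r\,w(g)$.

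*Proof.* Consider one unit, and let $\ell_j(x)=a_j^\top x+b_j$ be its distinct arguments. Almost everywhere,
$$\partial_\xi\max_j\ell_j=\sum_j a_j^\top\xi\prod_{i\ne j}\frac{1+\operatorname{sign}(\ell_j-\ell_i)}2 .$$
Each product has degree at most $r-1$ and mass one. Now sum over the units. ∎

Let $\mathcal A$ be a finite set of affine hyperplanes in $\mathbb R^n$, each with a defining affine function. A *flat* is a nonempty intersection of members of $\mathcal A$, or $\mathbb R^n$ itself. The *chambers* of a flat $F$ are the components that remain after removing from $F$ all members of $\mathcal A$ that do not contain it. A *step function* is a function that is constant on each chamber of $\mathbb R^n$.

**Definition 5.** Let $h$ be a step function, and let $\mathbb R^n=F_0\supset F_1\supset\dots\supset F_d$ be flats with $\operatorname{codim}F_i=i$. Choose vectors $b_i$ parallel to $F_{i-1}$ but not to $F_i$. Put $h_0=h$ and, for $x$ in a chamber of $F_i$,
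$$h_i(x)=\lim_{t\downarrow0}\big(h_{i-1}(x+tb_i)-h_{i-1}(x-tb_i)\big).$$
The values of $h_d$ are the *jumps of order $d$* of $h$.

For small $t$, the points $x\pm tb_i$ lie in chambers of $F_{i-1}$ that are determined by the chamber of $x$. So $h_i$ is well defined and constant on the chambers of $F_i$. The choice of the $b_i$ affects only its sign.

**Lemma 6** (cf. Varchenko and Gelfand, 1987). All jumps of order $d$ of a step function vanish if and only if it equals, on the chambers, a sign polynomial of degree less than $d$ in the defining functions of $\mathcal A$.

*Proof.* Consider a product of $m$ signs and a hyperplane. If no factor vanishes identically on the hyperplane, the jump across it is zero. Otherwise, the jump is a multiple of the product of the remaining factors, of which there are at most $m-1$. Iterating proves the "if" direction.

For the converse, we use induction on $d$ and, for fixed $d$, on $|\mathcal A|$. For $d=0$ the function is zero, and for $\mathcal A=\emptyset$ it is constant. Otherwise, take $H=\{\ell=0\}\in\mathcal A$, and let $h_1$ be the jump of $h$ across $H$ in the direction of increasing $\ell$. On $H$, all jumps of order $d-1$ of $h_1$ vanish. By induction, $h_1$ is the restriction of a sign polynomial $P$ of degree less than $d-1$ in the defining functions of $\mathcal A\setminus\{H\}$.

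The function $h-\frac12\operatorname{sign}(\ell)P$ does not jump across $H$, so it is a step function for $\mathcal A\setminus\{H\}$. Its jumps of order $d$ vanish by the hypothesis and the "if" direction. The induction on $|\mathcal A|$ finishes the proof. ∎

For a CPWL function $f$, let $\mathcal A_f$ consist of the hyperplanes on which two of its pieces agree. By continuity, $f$ is affine on each chamber. Thus $\partial_\xi f$ is a step function for $\mathcal A_f$.

**Theorem 7** (cf. Koutschan et al., 2024). Let $f$ have arity $k$, and let $\xi$ be parallel to no member of $\mathcal A_f$. For every $d\in[k-1]$, the function $\partial_\xi f$ has a nonzero jump of order $d$.

*Proof.* Scale the defining functions so that $\ell(x+u\xi)=\ell(x)+u$. Suppose that all jumps of order $d$ vanish. Substituting $\operatorname{sign}\ell=2\cdot\mathbf 1[\ell>0]-1$ in Lemma 6 gives
$$\partial_\xi f=c_0+\sum_{1\le|S|<d}c_S\,\mathbf 1\Big[\min_{\ell\in S}\ell>0\Big].$$
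Let $f_0$ be the piece of $f$ on the chamber where all $\ell$ are negative, so that $\partial_\xi f_0=c_0$. Consider
$$f-f_0-\sum_Sc_S\,\sigma\Big(\min_{\ell\in S}\ell\Big)$$
on a line $x+u\xi$. It is continuous, has derivative zero except at finitely many $u$, and vanishes for all sufficiently negative $u$. Hence it is zero everywhere. Finally,
$$\sigma\Big(\min_{\ell\in S}\ell\Big)=\max\Big\{0,\max_{\ell\in S}(-\ell)\Big\}-\max_{\ell\in S}(-\ell)$$
has arity at most $|S|+1\le d$. So $f$ has arity at most $d<k$, a contradiction. ∎

Call a radius $R$ *admissible* for $f$ if, for some unit vector $\xi$ as in Theorem 7, nonzero jumps of all orders $d\in[k-1]$ occur in the interior of $B_R$. Every sufficiently large radius is admissible. If $f$ is positively homogeneous, then all flats and chambers are cones, so every radius is admissible. If $f$ is supported in $B_{R_0}$, then all nonzero jumps lie in $B_{R_0}$, so every $R>R_0$ is admissible.

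## 4 The alternating sums arising from sign polynomials

A jump of order $d$ is an alternating sum over the corners of a small box. We now let the side lengths of that box vary. For $h\colon\mathbb R^d\to\mathbb R$ and $v\in\mathbb R^d$, put
$$\Phi_h(v)=\sum_{s\in\{\pm1\}^d}s_1\cdots s_d\;h(s_1e^{v_1},\dots,s_de^{v_d}).$$
Throughout this section, we set $v_0=0$. The main estimate, Theorem 9, uses the fact that a sum of exponentials rarely cancels.

**Lemma 8.** Let $(c_0,\dots,c_d)\ne0$ and $\eta>0$. In any axis-parallel unit cube of $\mathbb R^d$, the set of $v$ with
$$\Big|\sum_{i=0}^dc_ie^{v_i}\Big|\le\eta\max_{0\le i\le d}|c_i|e^{v_i}$$
has volume at most $C\eta$, where $C$ depends only on $d$.

*Proof.* We may assume $\eta\le1/2$. First let $v_0$ vary too, and work in a unit cube of $\mathbb R^{d+1}$. Consider the points at which index $i$ attains the maximum, and fix all other coordinates. With $b$ denoting the sum of the other terms, the inequality implies
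$$1-\eta\le \frac{|b|}{|c_i|e^{v_i}}\le1+\eta .$$
This confines $v_i$ to an interval of length $\log\frac{1+\eta}{1-\eta}\le3\eta$. So the volume in such a cube is at most $3(d+1)\eta$.

The inequality is invariant under adding the same number to all $d+1$ coordinates. Adding all numbers in $[0,1]$ to the set in the statement produces a subset of $\mathbb R^{d+1}$ of the same volume. That subset lies in $2^d$ unit cubes. ∎

**Theorem 9.** Let $d,j\ge1$ with $d-j$ odd, and let $h$ be a sign polynomial on $\mathbb R^d$ of degree at most $j$ and mass $M$. For every axis-parallel cube $Q$ of side length $L\ge1$,
$$\int_Q|\Phi_h(v)|\,dv\le C\,M\,L^{j-1},$$
where $C$ depends only on $d$ and $j$.

*Proof.* By linearity, and after inserting factors $\operatorname{sign}(1)$, it suffices to treat a product of exactly $j$ signs,
$$h(y)=\prod_{l=1}^j\operatorname{sign}\Big(c_{l0}+\sum_{i=1}^dc_{li}y_i\Big).$$
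We may assume that no factor is identically zero. As $|\Phi_h|\le2^d$, we only have to bound the volume of $\{v\in Q:\Phi_h(v)\ne0\}$.

For $s=(s_0,\dots,s_d)\in\{\pm1\}^{d+1}$, let
$$z_l(s)=\sum_{i=0}^ds_ic_{li}e^{v_i},\qquad G(s)=\prod_{l=1}^j\operatorname{sign}z_l(s).$$
Replacing $s$ by $-s$ multiplies $s_0\cdots s_d\,G(s)$ by $(-1)^{d+1+j}=1$. Therefore
$$2\Phi_h(v)=\sum_{s\in\{\pm1\}^{d+1}}s_0\cdots s_d\,G(s).$$
Suppose that $\Phi_h(v)\ne0$. Then $G$ depends on each of $s_0,\dots,s_d$. For every $i\in\{0,\dots,d\}$, we can thus choose $l(i)$ such that $\operatorname{sign}z_{l(i)}$ depends on $s_i$.

Write $w_{li}=|c_{li}|e^{v_i}$, and let $\lambda(l)$ be an index $i$ that maximizes $w_{li}$. Flipping $s_i$ changes $z_{l(i)}$ by $\pm2w_{l(i),i}$. Hence $w_{l(i),i}>0$, and some $s$ satisfies
$$|z_{l(i)}(s)|\le2w_{l(i),i}.\tag{1}$$
Define
$$\tau_i=\log\frac{w_{l(i),\lambda(l(i))}}{w_{l(i),i}}\ge0,\qquad m=\Big\lfloor\max_i\tau_i\Big\rfloor .$$
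There are boundedly many choices for the maps $l(\cdot)$ and $\lambda(\cdot)$. Fix them and $m$, and let $Z$ be the set of corresponding points $v\in Q$.

We first count the unit lattice cubes that meet $Z$. Form the graph on $\{0,\dots,d\}$ that joins each $i$ to $\lambda(l(i))$. Every component contains one of $\lambda(1),\dots,\lambda(j)$, so there are at most $j$ components. Since $0\le\tau_i<m+1$, the difference of the two coordinates along an edge lies in a fixed interval of length $m+1$. Within a component, one coordinate therefore determines all others up to $d(m+1)$. One component contains $v_0=0$. In each of the others, we choose one coordinate from an interval of length $L$. So $Z$ meets at most $C(m+1)^dL^{j-1}$ unit lattice cubes.

Now apply (1) to an index with $\tau_i\ge m$. Every $v\in Z$ satisfies $|z_l(s)|\le2e^{-m}\max_iw_{li}$ for some $l$ and $s$. By Lemma 8, $Z$ has volume at most $Ce^{-m}$ in each unit cube. The claim follows because $\sum_{m\ge0}(m+1)^de^{-m}$ converges. ∎

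For $d=2$ and $j=1$, the alternating sum can be computed exactly. This will give the matching construction. Let
$$\mathcal T=\{v\in\mathbb R^2:\ |1-e^{v_1}|<e^{v_2}<1+e^{v_1}\}$$
be the set of $v$ for which $1$, $e^{v_1}$ and $e^{v_2}$ are the sides of a triangle.

**Lemma 10.** The set $\mathcal T$ has area $\pi^2/2$. For $T\ge1$, its part outside $[-T,T]^2$ has area at most $Ce^{-T}$. Moreover, for nonzero $a,b,c\in\mathbb R$ and almost every $v$,
$$\sum_{s\in\{\pm1\}^2}s_1s_2\operatorname{sign}(a+s_1e^{v_1}b+s_2e^{v_2}c)=-2\operatorname{sign}(abc)\,\mathbf 1_{\mathcal T}\Big(v_1+\log\Big|\frac ba\Big|,\ v_2+\log\Big|\frac ca\Big|\Big).\tag{2}$$

*Proof.* The slice of $\mathcal T$ at $v_1\neq0$ has length $\log\frac{1+t}{1-t}$, where $t=e^{-|v_1|}$. So the area is
$$2\int_0^1\log\frac{1+t}{1-t}\,\frac{dt}t=4\sum_{i\ge0}\frac1{(2i+1)^2}=\frac{\pi^2}2 .$$
For $|v_1|\ge1$, the slice has length at most $Ce^{-|v_1|}$. The tail bound follows since $\mathcal T$ is symmetric in $v_1$ and $v_2$.

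Both sides of (2) are odd in $b$, odd in $c$, and odd under negating all of $a,b,c$. We may thus assume $a,b,c>0$ and absorb $e^{v_1},e^{v_2}$ into $b,c$. The left side becomes
$$1-\operatorname{sign}(a+b-c)-\operatorname{sign}(a-b+c)+\operatorname{sign}(a-b-c).$$
This is $-2$ if the strict triangle inequalities hold, and $0$ if one number exceeds the sum of the other two. ∎

## 5 Consequences for the weight of shallow networks

We begin with the lower bound. A true jump of order $d$ is visible on a whole cube of scales, of volume $L^d$, and Theorem 9 limits how much of it a sign polynomial of low degree can supply.

**Theorem 11.** Let $f$ have arity $k$, let $2\le r<k$, and let $R$ be admissible with direction $\xi$. There are $c,\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$. Suppose that $g$ is CPWL, that $\|f-g\|_{L^1(B_R)}\le\varepsilon$, and that $\partial_\xi g$ is almost everywhere a sign polynomial of degree at most $r-1$ and mass $M$. Then
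$$M\ge c\log^{e(k,r)}(1/\varepsilon).$$

*Proof.* Constants in this proof may depend on $f$, $r$, $R$ and $\xi$. Put $j=r-1$, and choose $d\in\{k-2,k-1\}$ with $d-j$ odd. Then $d\ge2$ and $d-j+1=e(k,r)$.

By admissibility, $h=\partial_\xi f$ has a jump $J=h_d(x^*)\ne0$ at an interior point $x^*$ of $B_R$. Let $F_i$ and $b_1,\dots,b_d$ be as in Definition 5. Add a basis $b_{d+1},\dots,b_n$ of the directions of $F_d$, and set $\Psi(y)=x^*+\sum_iy_ib_i$. For a small fixed $\rho>0$, consider the points $y$ with
$$0<|y_i|\le\rho|y_{i+1}|\quad(i<d),\qquad|y_i|\le\rho\quad(i\ge d).\tag{3}$$
For such $y$, the point $\Psi(y)$ lies in the interior of $B_R$.

Let $\ell$ be a defining function of $\mathcal A_f$. If $\ell$ does not vanish identically on $F_d$, then $\ell(\Psi(y))$ has the sign of $\ell(x^*)\ne0$. Otherwise, let $i$ be the least index such that $\ell$ vanishes identically on $F_i$. Then $\ell(\Psi(y))$ is a linear function of $y_1,\dots,y_i$ with a nonzero coefficient at $y_i$, and by (3) this term determines its sign. The chamber of $\Psi(y)$ therefore depends only on the signs of $y_1,\dots,y_d$, and it is the chamber that occurs in the iterated limit defining $J$. Consequently, if (3) holds and $y_1,\dots,y_d>0$, then
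$$\sum_{s\in\{\pm1\}^d}s_1\cdots s_d\;h\big(\Psi(s_1y_1,\dots,s_dy_d,y_{d+1},\dots,y_n)\big)=J.\tag{4}$$

Let $L=\log(1/\varepsilon)/(2d(d+1))$, and take $\varepsilon$ so small that $L\ge1$ and $e^{-L}\le\rho$. Fix a smooth function $\chi\colon\mathbb R\to[0,1]$ with support in $(0,1)$ and integral $1/2$. Define
$$K(y)=\prod_{i=1}^d\frac1{y_i}\,\chi\Big(\frac{\log|y_i|}L+2(d-i)+2\Big)\prod_{i=d+1}^n\chi\Big(\frac{y_i}\rho\Big),\qquad\Lambda(\varphi)=\int(\partial_\xi\varphi)(\Psi(y))\,K(y)\,dy .$$
On the support of $K$, we have $e^{-(2(d-i)+2)L}\le|y_i|\le e^{-(2(d-i)+1)L}$ for $i\le d$, so (3) holds there.

Substitute $y_i=s_ie^{v_i}$ for $i\le d$. By (4),
$$\Lambda(f)=J\,(L/2)^d(\rho/2)^{n-d}.$$
The same substitution applies to $g$. For almost every fixed $(y_{d+1},\dots,y_n)$, the function $(\partial_\xi g)\circ\Psi$ is almost everywhere a sign polynomial in $y_1,\dots,y_d$ of degree at most $j$ and mass $M$. The variable $v$ ranges over a cube of side length $L$, so Theorem 9 gives
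$$|\Lambda(g)|\le CML^{j-1}.$$

Finally, $K$ is smooth and compactly supported, and $|y_i|\ge e^{-2dL}$ on its support for $i\le d$. Thus $\|\nabla K\|_\infty\le Ce^{2d(d+1)L}=C/\varepsilon$. Since $f-g$ is Lipschitz, integration by parts yields
$$|\Lambda(f-g)|\le C\|\nabla K\|_\infty\|f-g\|_{L^1(B_R)}\le C.$$
Together, the three estimates give $cL^d\le CML^{j-1}+C$. For large $L$, this implies $M\ge cL^{d-j+1}$. ∎

For the upper bound, we use Lemma 10 to replace a product of three signs by single signs. This removes two arguments from a maximum.

**Lemma 12.** Let $k\ge3$, $R>0$ and $0<\delta\le1/2$. For every rank-$k$ network $g$ of weight $W$, there are networks $g'$ of rank $k-1$ and $g''$ of rank $\max\{k-2,2\}$ with
$$\|g-g'-g''\|_{L^\infty(B_R)}\le\delta RW,\qquad w(g')\le CW,\qquad w(g'')\le CW\log^2(1/\delta),$$
where $C$ depends only on $k$.

*Proof.* We first approximate $\max\{x_1,\dots,x_k\}$ on $[-1,1]^k$. Put $m=\max\{x_4,\dots,x_k\}$ if $k\ge4$, and $m=-1$ if $k=3$. Let
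$$I(x)=\int_m^1\prod_{i=1}^3\operatorname{sign}(u-x_i)\,du .$$
Expanding $\operatorname{sign}(u-x_i)=2\cdot\mathbf 1[u>x_i]-1$ and integrating gives
$$8\max\{x_1,\dots,x_k\}=1+m-2\sum_{i=1}^3\max\{m,x_i\}+4\sum_{1\le i<i'\le3}\max\{m,x_i,x_{i'}\}-I(x).$$
On the cube, the terms other than $I$ form a network of rank $k-1$ and bounded weight. For $k=3$, this uses that the argument $m=-1$ is redundant there. It remains to approximate $I$.

Fix $T\ge2$. For $v\in[-T,T]^2$ and $s\in\{\pm1\}^2$, define
$$Y_s=1+s_1e^{v_1}+s_2e^{v_2},\qquad\mu=\max\{1,e^{v_1},e^{v_2}\},\qquad z_s(x)=\frac{x_1+s_1e^{v_1}x_2+s_2e^{v_2}x_3}{Y_s}.$$
If $|Y_s|\le\mu/4$, then the second largest of $1,e^{v_1},e^{v_2}$ is at least $3\mu/8$. In that case, two of $0,v_1,v_2$ differ by less than one. Such points are covered by $CT$ unit squares, so Lemma 8 gives
$$\operatorname{area}\{v\in[-T,T]^2:|Y_s|\le\eta\mu\}\le C\eta T\qquad(0<\eta\le1/4).\tag{5}$$
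Let $E$ be the compact set of $v\in[-T,T]^2$ with $|Y_s|\ge e^{-T}\mu$ for all four $s$. Our approximation is
$$\tilde I(x)=-\frac1{\pi^2}\int_E\sum_ss_1s_2\operatorname{sign}(Y_s)\big(|1-z_s(x)|-|m-z_s(x)|\big)\,dv.$$

*The error.* We have $|1-z|-|m-z|=\int_m^1\operatorname{sign}(u-z)\,du$ and
$$Y_s(u-z_s)=(u-x_1)+s_1e^{v_1}(u-x_2)+s_2e^{v_2}(u-x_3).$$
By Fubini's theorem and (2),
$$\tilde I(x)=\int_m^1\theta(u)\prod_{i=1}^3\operatorname{sign}(u-x_i)\,du,\qquad\theta(u)=\frac2{\pi^2}\operatorname{area}\big(E\cap(\mathcal T-t(u))\big)\in[0,1],$$
where $t(u)=\big(\log\big|\frac{u-x_2}{u-x_1}\big|,\log\big|\frac{u-x_3}{u-x_1}\big|\big)$.

Outside a set of $u$ of measure at most $12e^{-T/2}$, all three distances $|u-x_i|$ lie in $[2e^{-T/2},2]$. Then $t(u)\in[-T/2,T/2]^2$. By Lemma 10, the part of $\mathcal T-t(u)$ outside $[-T,T]^2$ has area at most $Ce^{-T/2}$. By (5), the set $[-T,T]^2\setminus E$ has area at most $CTe^{-T}$. So $1-\theta(u)\le Ce^{-T/2}$ for these $u$, and
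$$|I(x)-\tilde I(x)|\le Ce^{-T/2}\qquad\text{on }[-1,1]^k.$$

*The weight.* The identities
$$|1-z|=\max\{1-z,z-1\},\qquad|m-z|=2\max\{m,z\}-m-z$$
show that each summand in the integrand of $\tilde I$ is a network of rank $\max\{k-2,2\}$. Its weight is at most $C\mu/|Y_s|$, since $\|\nabla z_s\|\le\sqrt3\,\mu/|Y_s|$ and $\mu/|Y_s|\ge1/3$. Split $E$ according to the dyadic size of $|Y_s|/\mu$, which is at least $e^{-T}$. By (5),
$$\int_E\frac\mu{|Y_s|}\,dv\le4(2T)^2+\sum_{2\le i\le2T}2^{i+1}\cdot C2^{-i}T\le CT^2 .$$
The integrand of $\tilde I$ is continuous on the compact set $E\times[-1,1]^k$, and $\mu/|Y_s|$ is continuous on $E$. A sufficiently fine finite partition of $E$ therefore replaces $\tilde I$ by a finite network of weight at most $CT^2$, with additional error at most $e^{-T/2}$.

*General networks.* By linearity and scaling, it suffices to treat one unit $\max_j\ell_j$ with $\ell_j(x)=a_j^\top x+b_j$ and $\max_j\|a_j\|=1$. Constants have weight zero, so we may assume $\max_jb_j=0$. An argument with $b_j<-2R$ is never maximal on $B_R$, and we replace it by a copy of an argument with zero bias. Now $|\ell_j|\le3R$ on $B_R$ for all $j$.

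Substitute $\ell_j/(3R)$ for $x_j$ in the construction above and multiply the result by $3R$. Weights grow by a factor of at most $\sqrt k$, and the error is at most $CRe^{-T/2}$. A suitable $T\le C\log(1/\delta)$ completes the proof. ∎

**Theorem 13.** Let $r\ge2$, $R>0$ and $0<\delta\le1/2$. For every rank-$k$ network $g$ on $\mathbb R^n$ of weight $W$, there is a rank-$r$ network $\tilde g$ with
$$\|g-\tilde g\|_{L^\infty(B_R)}\le\delta RW,\qquad w(\tilde g)\le C_k\,W\log^{e(k,r)}(1/\delta),$$
where $C_k$ depends only on $k$.

*Proof.* We use induction on $k$, taking $\tilde g=g$ when $k\le r$. For $k>r$, apply Lemma 12 with $\delta/3$, and assume that its constant $C$ is at least one. Apply the induction hypothesis to $g'$ with accuracy parameter $\delta/(3C)$, and to $g''$ with accuracy parameter $\delta/(3C\log^2(3/\delta))$.

Each of the three errors is at most $\delta RW/3$. The logarithms of the reciprocals of both parameters are $O(\log(1/\delta))$. The bound on the weight follows from
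$$e(k-1,r)\le e(k,r)\qquad\text{and}\qquad2+e(\max\{k-2,2\},r)=e(k,r).\qquad∎$$

The two bounds match, which gives our main result.

**Theorem 14.** Let $f$ be a CPWL function of arity $k$, let $2\le r<k$, let $R$ be admissible, and let $1\le p\le\infty$. There are $c,C>0$ such that, for all sufficiently small $\varepsilon>0$,
$$c\log^{2\lceil(k-r)/2\rceil}(1/\varepsilon)\le W_r(f,\varepsilon)\le C\log^{2\lceil(k-r)/2\rceil}(1/\varepsilon).$$

*Proof.* On $B_R$, the $L^p$ norm lies between constant multiples of the $L^1$ and $L^\infty$ norms. The lower bound follows from Lemma 4 and Theorem 11. The upper bound follows from Theorem 13, applied to any rank-$k$ network that equals $f$. ∎

By Lemma 2, shallow ReLU networks need weight of order $\log^2(1/\varepsilon)$ for the maximum of three or four numbers, and $\log^4(1/\varepsilon)$ for five or six. For every nonzero compactly supported CPWL function in dimension $n\ge2$, they need weight of order $\log^{2\lfloor n/2\rfloor}(1/\varepsilon)$.

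The next statement extends the theorem of McCarty (2023) from ReLU networks to all ranks.

**Corollary 15.** Let $r\ge2$, and let $R$ be admissible for a CPWL function $f$. Then $f$ is a limit in $L^1(B_R)$ of rank-$r$ networks of bounded weight if and only if $f$ is a finite rank-$r$ network. In particular, on any ball in $\mathbb R^n$, the spaces of such limits increase strictly for $r=2,\dots,n+1$.

*Proof.* If the arity of $f$ exceeds $r$, then $W_r(f,\varepsilon)$ is unbounded by Theorem 14. The converse is immediate. For strictness at $r\le n$, take a nonzero compactly supported CPWL function of the first $r$ coordinates. By Lemma 2 and restriction to these coordinates, it has arity $r+1$. Rescaling its argument makes any given radius admissible. ∎

The lower bound also applies to deep networks of bounded indegree. Consider $D$ hidden layers of rank-$r$ maxout neurons with biases. The first hidden layer is fully connected, and every later hidden neuron reads at most $r$ neurons of the preceding layer. The output is $\sum_i\beta_ig_i$, where the $g_i$ are the neurons of the last hidden layer. We define its weight as $\sum_i|\beta_i|\operatorname{Lip}(g_i)$.

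**Corollary 16.** Let $r\ge2$, let $f$ have arity $k>r^D$, and let $R$ be admissible. The least weight of such a network with error at most $\varepsilon$ in $L^p(B_R)$ is $\Theta\big(\log^{e(k,r^D)}(1/\varepsilon)\big)$.

*Proof.* An $r$-ary tree of depth $D$ computes a unit of rank $r^D$, so Theorem 14 gives the upper bound.

For the lower bound, we use the dimension bound of Grillo and Hofmann (2025): the gradients of the pieces of a neuron in layer $D$ lie in an affine space of dimension at most $r^D-1$. Their recursion is unaffected by biases. Indeed, suppose that each of the $r$ inputs of a neuron has this property with dimension $m$. The gradients of the neuron then lie in $r$ translates of one subspace of dimension at most $rm$. They therefore lie in an affine space of dimension at most $rm+r-1$. The first layer has $m=r-1$.

It follows that $\mathcal A_{g_i}$ has no flat of codimension $r^D$. By Lemma 6, every step function for this arrangement is a sign polynomial of degree at most $r^D-1$. The number of pieces of $g_i$ is bounded in terms of $r$ and $D$. So there are only finitely many possibilities for the set of sign vectors of the chambers. For each possibility, fix such a polynomial for the indicator of each sign vector. This represents $\partial_\xi g_i$ with mass at most $C\operatorname{Lip}(g_i)$, where $C$ depends only on $r$ and $D$. Now apply Theorem 11 with $r^D$ in place of $r$. ∎

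Finally, the uniformity of Theorem 13 shows that a learner restricted to rank two loses little against any fixed higher rank.

**Corollary 17.** Let $f$ be a rank-$k$ network of weight $W>0$ with $f(0)=0$. Suppose that we observe $N\ge4$ independent copies of $(X,Y)$, where $\|X\|\le R$ and $\mathbb E|Y|<\infty$. Put $W'=C_kW\log^{e(k,2)}N$ with $C_k$ sufficiently large. Let $\mathcal G$ consist of the rank-$2$ networks with $w(g)\le W'$ and $|g(0)|\le RW'$. If $\hat g\in\mathcal G$ minimizes the empirical absolute error up to $RW/\sqrt N$, then
$$\mathbb E|Y-\hat g(X)|\le\mathbb E|Y-f(X)|+\frac{CRW'}{\sqrt N},$$
where $C$ is an absolute constant and the expectation on the left includes the sample.

*Proof.* By Theorem 13 with $\delta=N^{-1/2}$, some member of $\mathcal G$ is within $RW/\sqrt N$ of $f$ on $B_R$. On $B_R$, every member of $\mathcal G$ can be written as $\gamma_0+\sum_i\gamma_i\sigma(a_i^\top x+b_i)$ with
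$$\|a_i\|=1,\qquad|b_i|\le R,\qquad\sum_{i\ge1}|\gamma_i|\le3W',\qquad|\gamma_0|\le4RW'.$$
These affine functions have Rademacher complexity at most $2R/\sqrt N$. The contraction inequality, applied to $\sigma$ and to the absolute loss, bounds the complexity of the loss class by $CRW'/\sqrt N$. Symmetrization gives the claim (Bartlett and Mendelson, 2002). ∎

## Discussion

The arity of a CPWL function determines the order of the weight that shallow networks need to approximate it. Both bounds count scales. The target has a jump that is visible on a $d$-dimensional set of logarithmic scales. A unit of rank $r$ reproduces it on a set of effective dimension $r-2$, provided that $d-r$ is even. The parity enters because the sign function is odd, so a product of three signs can be reduced to single signs, but a product of two must first be padded with a constant. This is reminiscent of the different forms that Radon inversion takes in odd and even dimensions.

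Our results concern the dependence on the accuracy for fixed arity. We have not optimized the constants, and they may grow quickly with $k$. There is thus no conflict with separations that are exponential in the dimension. The leading constants, and the regime in which $k$ grows together with $1/\varepsilon$, remain open.

## References

F. Bach. Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research* 18, 2017.

P. L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory* 44, 1998.

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research* 3, 2002.

L. Brandolini, L. Colzani, and G. Travaglini. Average decay of Fourier transforms and integer points in polyhedra. *Arkiv för Matematik* 35, 1997.

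F. Brunck, C. Hertrich, K. Rueß, J. Stade, and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

W. E and S. Wojtowytsch. Representation formulas and pointwise properties for Barron functions. *Calculus of Variations and Partial Differential Equations* 61, 2022.

I. Goodfellow, D. Warde-Farley, M. Mirza, A. Courville, and Y. Bengio. Maxout networks. *ICML*, 2013.

M. Grillo and T. Hofmann. On the expressivity of sparse maxout networks. arXiv:2510.14068, 2025.

C. Hertrich, A. Basu, M. Di Summa, and M. Skutella. Towards lower bounds on the depth of ReLU neural networks. *NeurIPS*, 2021.

C. Koutschan, B. Moser, A. Ponomarchuk, and J. Schicho. Representing piecewise linear functions by functions with small arity. *Applicable Algebra in Engineering, Communication and Computing*, 2023.

C. Koutschan, A. Ponomarchuk, and J. Schicho. Representing piecewise-linear functions by functions with minimal arity. Preprint, 2024.

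K. Matoba, N. Dimitriadis, and F. Fleuret. Benefits of max pooling in neural networks: theoretical and experimental evidence. *Transactions on Machine Learning Research*, 2023.

S. McCarty. Piecewise linear functions representable with infinite width shallow ReLU neural networks. *Proceedings of the American Mathematical Society, Series B* 10, 2023.

J. Nakhleh and R. D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

G. Ongie, R. Willett, D. Soudry, and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.

S. Parkinson, G. Ongie, R. Willett, O. Shamir, and N. Srebro. Depth separation in norm-bounded infinite-width neural networks. *COLT*, 2024.

M. Passare. How to compute $\sum1/n^2$ by solving triangles. *American Mathematical Monthly* 115, 2008.

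I. Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417, 2026.

I. Safran, D. Reichman, and P. Valiant. How many neurons does it take to approximate the maximum? *SODA*, 2024.

A. N. Varchenko and I. M. Gelfand. Heaviside functions of a configuration of hyperplanes. *Functional Analysis and Its Applications* 21, 1987.

S. Wang and X. Sun. Generalization of hinging hyperplanes. *IEEE Transactions on Information Theory* 51, 2005.

Y. Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. *Constructive Approximation*, 2024.
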